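# A Short Proof of Asymptotic Normality in a Nonparametric Panel Model with Seasonal and Spatial Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper revisits the central limit theorem of Gao, Linton & Peng (2022) for location-specific seasonal trends in a panel with interactive fixed effects. The least squares problem that defines their estimator has a continuum of solutions, and the theorem is false if the solution is left arbitrary. We prove it, under the original assumptions and with a non-random bias, for the solution whose factor space best fits the true factors. The proof consists of a variance bound, the Eckart–Young theorem and one set of normal equations. We also describe all other solutions, and give a computable one that has the same limit under mild extra conditions. Without extra conditions, no computable solution has that limit in every design.

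**Keywords:** Interactive fixed effects; Local linear estimation; Principal components; Time trend

**JEL classification:** C14, C23

## 1 Introduction

Weather records from a network of stations contain slow trends, seasonal patterns, and shocks that reach many stations at once. To separate these components, Gao, Linton & Peng (2022), henceforth GLP, study the model

$$
y_{it}=m_{i0}(\tau_t)+\sum_{j=1}^J D_{jt}m_{ij}(\tau_t)+\gamma_i^\top f_t+\varepsilon_{it},\qquad i\in[N],\ t\in[T]. \tag{1.1}
$$

Here $\tau_t=t/T$, the $D_{jt}$ are known seasonal dummies, and the $m_{ij}$ are unknown functions. The loadings $\gamma_i$ and factors $f_t$ are unobserved vectors of known dimension $d$.

GLP combine local linear smoothing at bandwidth $h$ with least squares estimation of the factors. Their main result, Theorem 2.1, asserts that if $Th^5\to c\in[0,\infty)$, then for every $i$, $j$ and $\tau\in[0,1]$,

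$$
\sqrt{Th}\,\big(\widehat m_{ij}(\tau)-m_{ij}(\tau)+O_P(h^2)\big)\to_D N(0,\Sigma_{ij}(\tau)), \tag{1.2}
$$

with a variance that does not involve the factors. All our references to GLP are to the working paper of June 2022.

One qualification is unavoidable. The minimiser that defines $\widehat m_{ij}(\tau)$ is not unique, and different minimisers have different limits. Read as a claim about every minimiser, (1.2) is false. We prove it for one distinguished minimiser and for all minimisers sufficiently close to it.

We now turn to related work. The proof in GLP follows Bai (2009). It expands the objective function into six terms and the eigenvector equation into nine. It then bounds eight remainders twice, first on average and then for each unit.

For pure factor models, Bai & Ng (2020) shorten such arguments through the choice of rotation matrix. One of their rotations regresses the true factors on the estimated ones. It is also standard that a truncated singular value decomposition recovers a low-rank signal to within twice the spectral norm of the noise (e.g., Barigozzi 2022). We use both ideas.

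The closest algebra appears in work on latent confounding. Sun et al. (2012), Gagnon-Bartsch et al. (2013), Lee et al. (2017) and Wang et al. (2017) extract factors from regression residuals, and then correct the coefficients by a regression on the estimated loadings. Wang et al. (2017, Section 2.4) explain that the coefficients are not identified along the loadings. McKennan & Nicolae (2018, Section 2.2) give the counterpart of our identity (A.4) for observed factors. The limit theory in these last two papers assumes independent Gaussian errors, together with sparse coefficients or known zeros, so it does not cover (1.1).

The paper makes three contributions. First, we give a short proof of (1.2). We project the true factors on the joint span of the regressors and the residual principal components. This projection solves GLP's problem exactly, and its error is orthogonal to every regressor. No rate of convergence for the factors is then needed. Second, we find all solutions of the problem and show how to select a suitable one from the data. Third, we prove that no selection from the data works under GLP's assumptions alone.

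Section 2 states the results and Section 3 concludes. The proofs are in the appendix. The proof of (1.2) consists of those of Lemma A.2, Lemma 2.1 and Theorem 2.1.

As for notation, $[L]=\{1,\dots,L\}$ and $n=Th$. For a matrix $R$, $\|R\|$ is the Frobenius norm, $\|R\|_2$ is the spectral norm, and $\sigma_k(R)$ is the $k$th largest singular value. The orthogonal projection on the column span of $R$ is $P_R$, and $M_R=I-P_R$; we use the same symbols for subspaces. Limits are taken as $(N,T)\to(\infty,\infty)$, "w.p.a.1" means with probability approaching one, and $C$ is a generic constant.

## 2 Estimation Method and Theory

We begin by recalling the estimator. Section 2.1 gives the limit theorem, Section 2.2 gives a computable solution, and Section 2.3 shows which stronger statements fail.

Fix $\tau\in[0,1]$ and a kernel $\mathcal K$ supported on $[-1,1]$. The boundary adjusted weights are

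$$
K_h(x)=\frac{\mathcal K(x/h)}{h\int_{-\tau/h}^{(1-\tau)/h}\mathcal K(w)\,dw},\qquad K_\tau=\operatorname{diag}\big\{K_h(\tau_t-\tau)^{1/2}:t\in[T]\big\}.
$$

Put $p=2(J+1)$, and let $\mathbb Z$ be the $T\times p$ matrix with rows $(1,D_{1t},\dots,D_{Jt})\otimes(1,(\tau_t-\tau)/h)$. Let $\widetilde m_i$ stack the pairs $(m_{ij}(\tau),hm_{ij}'(\tau))$ for $0\le j\le J$, and let $\mathscr S_j$ be the row vector that selects $m_{ij}(\tau)$ from it. The $T$-vectors $Y_i$ and $\mathcal E_i$ collect the outcomes and errors of unit $i$. The matrices $F$, $\Gamma$ and $\mathcal E$ have rows $f_t^\top$, $\gamma_i^\top$ and $\mathcal E_i^\top$.

GLP minimise

$$
Q_\tau(\mathbb B,\mathbb F)=\sum_{i=1}^N\|M_{\mathbb F}K_\tau(Y_i-\mathbb Z\beta_i)\|^2 \tag{2.1}
$$

over $\mathbb B=(\beta_1,\dots,\beta_N)^\top$ and over $T\times d$ matrices $\mathbb F$ with $\mathbb F^\top\mathbb F/T=I_d$. Their further requirement $\max_i\|\beta_i\|<\infty$ holds for every $\mathbb B$. We call any global minimiser a *solution*. It estimates $m_{ij}(\tau)$ by $\mathscr S_j\beta_i$. We take $d\ge1$; for $d=0$, the proof of Theorem 2.1 applies with the factor terms deleted.

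To absorb the weights, define

$$
(X,\ G,\ W_i,\ e_i)=T^{-1/2}K_\tau\,(\mathbb Z,\ F,\ Y_i,\ \mathcal E_i),\qquad X^+=(X^\top X)^{-1}X^\top .
$$

Model (1.1) becomes

$$
W_i=X\widetilde m_i+G\gamma_i+u_i,\qquad u_i=e_i+r_i, \tag{2.2}
$$

where $r_i$ is the non-random vector of weighted Taylor remainders. Let $W$, $U$ and $e$ be the $T\times N$ matrices with columns $W_i$, $u_i$ and $e_i$.

### 2.1 Asymptotic theory

The assumptions are numbered as in GLP.

**Assumption 1.**

1. *The $m_{ij}$ have continuous second derivatives on $[0,1]$, bounded uniformly in $i$.*
2. *$\mathcal K$ is Lipschitz on $[-1,1]$, is positive on $(-1,1)$, and integrates to one. Also, $(N\wedge T)h\to\infty$.*
3. *(a) $\|\mathcal E\|_2=O_P(\sqrt N\vee\sqrt T)$.*

   *(b) $\Gamma^\top\Gamma/N\to_P\Sigma_\gamma>0$ and $\sup_iE\|\gamma_i\|^2<\infty$.*

   *(c) $\{f_t\}$ is stationary with mean zero and variance $\Sigma_f>0$. Moreover, $\sum_{t\ge0}|E[f_1^\top f_{1+t}]|<\infty$ and $T^{-1}F^\top K_\tau^2F\to_P\Sigma_f$.*

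**Assumption 2.**

1. *The errors are independent of the factors and loadings. Each series $\{\varepsilon_{it}\}_t$ is stationary with mean zero, and $\sup_i\sum_{t\ge0}|E[\varepsilon_{i1}\varepsilon_{i,1+t}]|<\infty$.*
2. *$\sup_\tau (NT)^{-1}\|\sum_i(\mathbb Z,F)^\top K_\tau^2\mathcal E_i\|=O_P\big(\sqrt{\log(NT)/(NTh)}\big)$.*
3. *$T^{-1}\mathbb Z^\top K_\tau^2\mathbb Z\to\Sigma_{1,\tau}>0$ and $\sqrt{h/T}\,\mathbb Z^\top K_\tau^2\mathcal E_i\to_DN(0,\Sigma_{2i,\tau})$, where $\Sigma_{2i,\tau}$ is the limit of the corresponding covariance matrices.*

**Remark 2.1.** These are GLP's assumptions without their fourth moments and their rate for $\Gamma^\top\Gamma/N$. Four points of reading should be recorded.

- GLP print the two summability conditions with the absolute value inside the expectation. That version implies ours, but it excludes even the i.i.d. factors of their simulations.
- They print the scale in Assumption 2.3 as $1/\sqrt{Th}$. Their definition of $\Sigma_{2i,\tau}$ shows that $\sqrt{h/T}$ is meant.
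- They leave implicit the uniformity in Assumption 1.1 and the nonsingularity of $\Sigma_\gamma$, $\Sigma_f$ and $\Sigma_{1,\tau}$. These are used in their (A.2), their Lemma 2.1 and their formula for $\Sigma_{ij}(\tau)$.
- They state the last limit in Assumption 1.3(c) as a fact below their Lemma 2.1. Remark A.1 verifies it for ergodic factors, and shows that for strictly stationary factors the limit (2.5) can be obtained without it.

Let $H$ consist of $d$ leading orthonormal left singular vectors of the residual matrix $M_XW$, taken orthogonal to $X$. Define

$$
\mathcal V=\operatorname{span}(X,H),\qquad \widehat G=P_{\mathcal V}G. \tag{2.3}
$$

Let $(\widehat\beta_i,\widehat\gamma_i)$ be the least squares coefficients of $W_i$ on $(X,\widehat G)$.

**Lemma 2.1.** *Let Assumptions 1, 2.1 and 2.3 hold, and let $h\to0$.*

1. *$\|\widehat G-G\|_2=o_P(1)$, and $\Psi:=(X,\widehat G)^\top(X,\widehat G)\to_P\operatorname{diag}(\Sigma_{1,\tau},\Sigma_f)$.*
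2. *W.p.a.1, the solutions of (2.1) are exactly the admissible pairs for which*

$$
\operatorname{span}(\mathbb F)=\operatorname{span}(\widehat G+XA),\qquad \beta_i=\widehat\beta_i-A\widehat\gamma_i\quad(i\in[N]) \tag{2.4}
$$

*for some $A\in\mathbb R^{p\times d}$.*

We call the solution with index $A=0$ the *central solution*. Since $\operatorname{span}(\mathbb F)\subset\mathcal V$ for every solution, it is the one that minimises $\|M_{\mathbb F}K_\tau F\|$. Write $\widehat m^A_{ij}(\tau)=\mathscr S_j(\widehat\beta_i-A\widehat\gamma_i)$.

**Theorem 2.1.** *Let Assumptions 1, 2.1 and 2.3 hold, and let $Th^5\to c\in[0,\infty)$. Fix any $i$, any $j\in\{0,\dots,J\}$ and any $\tau\in[0,1]$.*

1. *The central solution satisfies*

$$
\sqrt{Th}\,\big(\widehat m^0_{ij}(\tau)-m_{ij}(\tau)-b_{ij}(\tau)\big)\to_DN(0,\Sigma_{ij}(\tau)), \tag{2.5}
$$

*where $\Sigma_{ij}(\tau)=\mathscr S_j\Sigma_{1,\tau}^{-1}\Sigma_{2i,\tau}\Sigma_{1,\tau}^{-1}\mathscr S_j^\top$ and $b_{ij}(\tau)=\mathscr S_jX^+r_i=O(h^2)$.*

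2. *Every sequence of solutions, with possibly random index $A$, satisfies*

$$
\widehat m^A_{ij}(\tau)=\widehat m^0_{ij}(\tau)-\mathscr S_jA\,(\gamma_i+o_P(1)). \tag{2.6}
$$

*In particular, (1.2) holds whenever $A=O_P(h^2)+o_P((Th)^{-1/2})$.*

The variance, the range of bandwidths and the relative growth of $N$ and $T$ are those of GLP, and the boundary points are included. One solution serves for all $i$ and $j$. Assumption 2.2 is not needed. The bias $b_{ij}(\tau)$ is the ordinary local linear bias of unit $i$, whereas the $O_P(h^2)$ term in GLP is left unspecified and involves all units.

### 2.2 Selection of a Solution

The set of solutions is observable, but locating the central one requires $F$. We therefore give two choices that use only the data.

The first is the ordinary local linear estimator $\mathbb B^{\rm LL}=(X^+W)^\top$. For the second, let $\overline{\mathbb B}$ be that estimator at the pilot bandwidth $h_0=T^{-1/5}$, with its slope entries multiplied by $h/h_0$. Set

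$$
\check{\mathbb B}=\mathbb B^{\rm LL}-P_{W^\top H}\,(\mathbb B^{\rm LL}-\overline{\mathbb B}). \tag{2.7}
$$

This is the regression correction from the confounding literature, with the pilot taking the place of sparsity.

**Assumption 3.**

1. *At bandwidth $h_0$, the matrix $T^{-1}\mathbb Z^\top K_\tau^2\mathbb Z$ has a positive definite limit.*
2. *$(NT)^{-1}\sum_i\mathbb Z^\top K_\tau^2\mathcal E_i\gamma_i^\top=o_P((Th)^{-1/2})$.*

The first condition holds when the seasons repeat in a fixed cycle. The second is a weak, loading-weighted form of Assumption 2.2. GLP also need to control such a weighted sum, in the term $B_{27}$ of the proof of their Lemma A.3.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, both $\mathbb B^{\rm LL}$ and $\check{\mathbb B}$ are coefficient matrices of solutions w.p.a.1. Moreover:*

1. *If $c>0$, then (1.2) holds for $\mathbb B^{\rm LL}$.*
2. *If $c=0$ and Assumption 3 holds, then (1.2) holds for $\check{\mathbb B}$.*
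3. *If the loadings are i.i.d., then Assumption 2.2 implies Assumption 3.2.*

Part 1 is much weaker than (2.5), because for $c>0$ an unspecified $O_P(h^2)$ term can absorb the factor noise. Parts 2 and 3 cover undersmoothing with cyclic seasons and i.i.d. loadings, which is the setting of GLP's simulations.

### 2.3 Further Discussions

We first show that (1.2) fails for some solutions, whatever the value of $c$. Suppose that $\Pr(\gamma_i\ne0)>0$, and take $A=n^{-1/4}\mathscr S_j^\top\gamma_i^\top$. By (2.6), the estimate moves by $n^{-1/4}(\|\gamma_i\|^2+o_P(1))$. It remains consistent, but its error is not $O_P(n^{-1/2})$, as (1.2) would require.

Natural solutions can fail too. Let $c=0$, $d=1$ and $\gamma_i=1$, and let all $f_t$ and $\varepsilon_{it}$ be independent standard normal variables. Then $\mathbb B^{\rm LL}$ smooths white noise of variance two, so its limiting variance is $2\Sigma_{ij}(\tau)$.

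The gap in GLP's argument is in Case (ii) of the proof of their Lemma 2.1. There, the cross product of $\widetilde m_i-\beta_i$ with the centred loadings is dropped. It is not negligible when $\beta_i=\widetilde m_i-A\gamma_i$.

One might still hope that some rule for choosing a solution makes extra conditions unnecessary. The next result excludes this.

**Theorem 2.3.** *Let the seasons repeat in a fixed cycle, and take $d=1$, $\tau=1/2$, $h=T^{-1/4}$ and $N=2\lceil\sqrt T/2\rceil$. Consider any rule that selects a solution as a measurable function of the data. There is a Gaussian design, not depending on $(N,T)$ and satisfying Assumptions 1 and 2, in which the rule violates (1.2) for $j=0$ and some $i\in\{1,2\}$.*

This design also satisfies the moment and rate conditions of GLP that we omitted in Remark 2.1.

## 3 Conclusion

We have proved GLP's central limit theorem for the central solution of their least squares problem, under their assumptions and with an explicit bias. Once the true factors are projected on the fitted space, the result follows from the normal equations. Under those assumptions the theorem holds neither for all solutions nor for any one data-driven rule in all designs. With undersmoothing, Assumption 3 restores it for the estimator (2.7). We have not examined GLP's bootstrap or their estimator of the number of factors.

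## Appendix

Appendix A.1 states two preliminary lemmas, and Appendix A.2 contains the proofs.

### A.1 Preliminary Lemmas

**Lemma A.1** (Eckart & Young 1936, Mirsky 1960). *Let $H$ consist of $d$ leading orthonormal left singular vectors of a matrix $R$. For every matrix $L$ of rank at most $d$,*

$$
\sigma_{d+1}(R)=\|M_HR\|_2\le\|R-L\|_2,\qquad \|M_HR\|\le\|R-L\| .
$$

*If $\sigma_d(R)>\sigma_{d+1}(R)$, the second inequality is strict unless $L=P_HR$.*

**Lemma A.2.** *Let Assumptions 1 and 2.1 hold, and let $h\to0$. Uniformly in $i$:*

1. *$\|r_i\|=O(h^2)$, $E\|e_i\|^2=O(1)$ and $\|U\|_2=o_P(\sqrt N)$.*
2. *$E\|X^\top G\|^2+E\|X^\top e_i\|^2+E\|G^\top e_i\|^2=O(1/n)$.*

### A.2 Proofs

**Proof of Lemma A.2:**

Put $w_t=K_h(\tau_t-\tau)/T$. Then $0\le w_t\le C/n$, and $w_t=0$ unless $|\tau_t-\tau|\le h$. There are at most $2n+1$ such dates. At these dates the entries of $\mathbb Z$ are bounded by one, and the Taylor remainders are bounded by $Ch^2$.

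(1). The first two bounds follow from $\sum_tw_t\le C$. For the third,

$$
\frac{\|U\|_2}{\sqrt N}\le\frac{C\|\mathcal E\|_2}{\sqrt{Nn}}+Ch^2=O_P\Big(\frac1{\sqrt{(N\wedge T)h}}+h^2\Big)=o_P(1).
$$

(2). For a stationary sequence $\zeta_t$ and constants $a_t$, the inequality $2|a_ta_s|\le a_t^2+a_s^2$ gives

$$
E\Big\|\sum_ta_t\zeta_t\Big\|^2\le2\sum_ta_t^2\,\sum_{s\ge0}\big|E[\zeta_1^\top\zeta_{1+s}]\big|. \tag{A.1}
$$

For row $k$ of $X^\top G$ or $X^\top e_i$, apply this with $a_t=w_t\mathbb Z_{tk}$ and with $\zeta_t=f_t$ or $\varepsilon_{it}$. For row $k$ of $G^\top e_i$, apply it conditionally on $F$, with $a_t=w_tf_{tk}$ and $\zeta_t=\varepsilon_{it}$. In each case $E\sum_ta_t^2\le C/n$. ■

**Proof of Lemma 2.1:**

(1). By (2.2), $M_XW=M_XG\Gamma^\top+M_XU$, and the first term has rank at most $d$. Since $M_{\mathcal V}=M_HM_X$, Lemma A.1 gives $\|M_{\mathcal V}W\|_2\le\|U\|_2$. Also by (2.2),

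$$
(G-\widehat G)\Gamma^\top=M_{\mathcal V}W-M_{\mathcal V}U,\qquad\text{so}\qquad \|G-\widehat G\|_2\le\frac{2\|U\|_2}{\sigma_d(\Gamma)}=o_P(1). \tag{A.2}
$$

The limit of $\Psi$ now follows from $X^\top X\to\Sigma_{1,\tau}$, $X^\top G\to_P0$ and $G^\top G\to_P\Sigma_f$. In particular, the columns of $(X,\widehat G)$ form a basis of $\mathcal V$ w.p.a.1.

(2). For given $\mathbb F$, the best $\beta_i$ is the coefficient on $X$ in the regression of $W_i$ on $(X,\mathbb F)$. Hence

$$
\min_{\mathbb B}Q_\tau(\mathbb B,\mathbb F)=T\|M_{(X,\mathbb F)}W\|^2=T\|M_XW-P_{M_X\mathbb F}M_XW\|^2 .
$$

By Lemma A.1, this is minimal if $\operatorname{span}(M_X\mathbb F)=\operatorname{span}(H)$, that is, if $\operatorname{span}(X,\mathbb F)=\mathcal V$. The converse holds w.p.a.1, because $G^\top M_XG\to_P\Sigma_f$ and

$$
\sigma_d(M_XW)\ge\sigma_d(M_XG)\,\sigma_d(\Gamma)-\|U\|_2>\|U\|_2\ge\sigma_{d+1}(M_XW).
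$$

The complements of $\operatorname{span}(X)$ in $\mathcal V$ are exactly the spaces $\operatorname{span}(\widehat G+XA)$. The corresponding coefficients can be read from

$$
P_{\mathcal V}W_i=X(\widehat\beta_i-A\widehat\gamma_i)+(\widehat G+XA)\widehat\gamma_i .\qquad\blacksquare
$$

**Proof of Theorem 2.1:**

Write (2.2) as $W_i=X\widetilde m_i+\widehat G\gamma_i+(G-\widehat G)\gamma_i+u_i$. The third term is orthogonal to $\mathcal V$, so it drops out of the normal equations:

$$
\Psi\begin{pmatrix}\widehat\beta_i-\widetilde m_i\\ \widehat\gamma_i-\gamma_i\end{pmatrix}=\begin{pmatrix}X^\top u_i\\ G^\top u_i+(\widehat G-G)^\top u_i\end{pmatrix}. \tag{A.3}
$$

By Lemmas A.2 and 2.1, the right hand side is $o_P(1)$ and $\Psi^{-1}=O_P(1)$. Thus $\widehat\gamma_i-\gamma_i=o_P(1)$.

Since $X^\top\widehat G=X^\top G$, the first block row of (A.3) reads

$$
\widehat\beta_i-\widetilde m_i=X^+r_i+X^+e_i-X^+G\,(\widehat\gamma_i-\gamma_i). \tag{A.4}
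$$

The first term is non-random and $O(h^2)$. The last is $O_P(n^{-1/2})\cdot o_P(1)$. For the middle term, Assumption 2.3 gives

$$
\sqrt n\,X^+e_i=(X^\top X)^{-1}\sqrt{h/T}\,\mathbb Z^\top K_\tau^2\mathcal E_i\to_DN\big(0,\Sigma_{1,\tau}^{-1}\Sigma_{2i,\tau}\Sigma_{1,\tau}^{-1}\big).
$$

Multiplying by $\mathscr S_j$ proves part 1. Part 2 follows from (2.4), since $\widehat\gamma_i=\gamma_i+o_P(1)$ and $\gamma_i=O_P(1)$. ■

**Remark A.1.** Suppose that $\{f_t\}$ is strictly stationary, with invariant $\sigma$-field $\mathcal I$, and drop the last limit in Assumption 1.3(c). The weights $w_t$ have total variation $O(1/n)$, and their sum tends to one. Summation by parts and the $L^1$ ergodic theorem therefore give $G^\top G\to_P\Sigma:=E[f_1f_1^\top\mid\mathcal I]$. For ergodic factors, $\Sigma=\Sigma_f$.

In general, let $\Pi$ be the projection on $\ker\Sigma$. Then $E\|\Pi f_t\|^2=E\operatorname{tr}(\Pi\Sigma)=0$, so $\widehat G\Pi=0$. As (A.2) is unaffected, $\Psi$ has w.p.a.1 the same null space as its limit $\operatorname{diag}(\Sigma_{1,\tau},\Sigma)$. Its Moore–Penrose inverse is thus $O_P(1)$.

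Let $\mathbb F$ span $\widehat G$ together with the orthogonal complement of $\operatorname{span}(X,\widehat G)$ in $\mathcal V$. This gives a solution, and the added directions do not change $\widehat\beta_i$. Choosing $\widehat\gamma_i$ with $\Pi(\widehat\gamma_i-\gamma_i)=0$, we obtain (2.5) from (A.3) and (A.4) as before.

**Proof of Theorem 2.2:**

Let $\widehat{\mathbb B}$, $\widehat\Gamma$ and $\mathbb B_0$ have rows $\widehat\beta_i^\top$, $\widehat\gamma_i^\top$ and $\widetilde m_i^\top$. Multiplying $P_{\mathcal V}W=X\widehat{\mathbb B}^\top+\widehat G\widehat\Gamma^\top$ by $X^+$ and by $H^\top$ gives

$$
X^+W=\widehat{\mathbb B}^\top+X^+G\,\widehat\Gamma^\top,\qquad H^\top W=(H^\top\widehat G)\,\widehat\Gamma^\top .
$$

The first identity shows that $\mathbb B^{\rm LL}$ is the solution with index $-X^+G$. In the second, $H^\top\widehat G$ is invertible because $(X,\widehat G)$ spans $\mathcal V$. Hence $P_{W^\top H}=P_{\widehat\Gamma}$.

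Stacking (A.3) over $i$ gives $\|\widehat\Gamma-\Gamma\|_2=O_P(\|U\|_2)=o_P(\sqrt N)$, so $\widehat\Gamma^\top\widehat\Gamma/N\to_P\Sigma_\gamma$. It follows that $\check{\mathbb B}=\widehat{\mathbb B}-P_{\widehat\Gamma}(\widehat{\mathbb B}-\overline{\mathbb B})$ is the solution with index

$$
\check A=(\widehat{\mathbb B}-\overline{\mathbb B})^\top\widehat\Gamma\,(\widehat\Gamma^\top\widehat\Gamma)^{-1}.
$$

(1). If $c>0$, then $X^+G=O_P(n^{-1/2})=O_P(h^2)$, and Theorem 2.1 applies.

(2). The error of the local linear estimator is $X^+(G\gamma_i+e_i+r_i)$. The bounds on $r_i$, $X^\top G$ and $X^\top e_i$ in Lemma A.2 also hold at bandwidth $h_0$, and $h/h_0\to0$. Hence

$$
N^{-1/2}\|\overline{\mathbb B}-\mathbb B_0\|=O_P\big(h_0^2+(Th_0)^{-1/2}\big)=O_P\big((Th^5)^{1/10}n^{-1/2}\big)=o_P(n^{-1/2}).
$$

Stacking (A.4) over $i$, and using $h^2=o(n^{-1/2})$, we get

$$
\big\|(\widehat{\mathbb B}-\overline{\mathbb B})^\top-X^+e\big\|_2=o_P\big(\sqrt{N/n}\big).
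$$

Also $\|X^+e\|=O_P(\sqrt{N/n})$ by Lemma A.2. Therefore

$$
\check A=\big(N^{-1}X^+e\,\Gamma+o_P(n^{-1/2})\big)\big(\Sigma_\gamma+o_P(1)\big)^{-1}=o_P(n^{-1/2}),
$$

where the last step is Assumption 3.2. Theorem 2.1 applies again.

(3). Let $\mu=E\gamma_1$. The expression in Assumption 3.2 equals

$$
\frac1N\sum_iX^\top e_i(\gamma_i-\mu)^\top+\frac1N\sum_iX^\top e_i\,\mu^\top .
$$

The first sum has uncorrelated terms, so it is $O_P((Nn)^{-1/2})$ by Lemma A.2. The second is $O_P(\sqrt{\log(NT)/(Nn)})$ by Assumption 2.2. Finally, $\log(NT)/N\to0$, because $Nh\to\infty$ and $h=O(T^{-1/5})$. ■

**Proof of Theorem 2.3:**

*Construction.* Let $s^\top$ be the first row of $(\mathbb Z^\top K_\tau^2\mathbb Z)^{-1}\mathbb Z^\top K_\tau^2$. For all large $k$, let $v_k$ be $s/\|s\|$ evaluated at $T=16^k$ and extended by zeros. It is supported in $[16^k/4,\ 3\cdot16^k/4]$, so the $v_k$ have disjoint supports.

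Take $m_{ij}\equiv0$ and $\gamma_i=(-1)^i$, and let all $f_t$ and $\eta_{it}$ be independent $N(0,1)$ variables. Fix a sequence $\rho=(\rho_k)$ with values in $\{-1,0\}$. Let $(\xi_{1k},\xi_{2k})$ be standard bivariate normal with correlation $\rho_k$, independently across $k$ and of everything else.

Obtain the series $\{\varepsilon_{it}\}_t$ from $\{\eta_{it}\}_t$ by replacing, for every $k$, its coordinate along $v_k$. The new coordinate is $\gamma_1\xi_{1k}$ if $i=1$, and $\gamma_i\xi_{2k}$ if $i\ge2$.

*The assumptions.* Each series $\{\varepsilon_{it}\}_t$ is again i.i.d. $N(0,1)$. The limits in Assumption 2.3 exist as limits of Riemann sums, and $n\|s\|^2\to\Sigma_{i0}(\tau)>0$. Only Assumptions 1.3(a) and 2.2 need further checking.

A standard Gaussian $N\times T$ matrix has spectral norm $O_P(\sqrt N+\sqrt T)$, and only $O(\log T)$ coordinates per unit are replaced. Thus $\|\mathcal E\|_2=O_P(\sqrt T+\sqrt{N\log T})=O_P(\sqrt T)$.

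Next, $\bar\varepsilon_t=N^{-1}\sum_i\varepsilon_{it}$ is a Gaussian series independent of $F$. Its coordinate along $v_k$ is $(\xi_{2k}-\xi_{1k})/N$, so its covariance matrix is at most $I/N$ for $N\ge4$. By summation by parts, the supremum in Assumption 2.2 is at most

$$
\frac Cn\max_{a,\,\mathcal T}\Big|\sum_{t\in\mathcal T}a_t\bar\varepsilon_t\Big| .
$$

Here $a$ ranges over the sequences $1$, $D_{jt}$ and $f_t$, and $\mathcal T$ ranges over intervals in $[T]$ of length at most $2n+1$. Given $F$, these sums are $O(T^2)$ centred normal variables. By the chi-square tail bound, their largest variance is $O_P(n/N)$. Their maximum is therefore $O_P(\sqrt{n\log T/N})$, as required.

*The contradiction.* Suppose that the rule, with index $A$, satisfies (1.2) for $j=0$ and $i=1,2$ under every $\rho$. Along $T=16^k$, put

$$
x_i=\gamma_iv_k^\top Y_i=v_k^\top F+\xi_{ik},\qquad \widehat x_i=\gamma_i\widehat m^A_{i0}(\tau)/\|s\|\qquad(i=1,2).
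$$

Since $c=0$, each $\widehat x_i$ is asymptotically $N(0,1)$. The local linear estimate $s^\top Y_i$ also comes from a solution. So (2.4) gives $\widehat x_i=x_i-\alpha\gamma_i\widehat\gamma_i$, with a random scalar $\alpha$ common to both units. As $\gamma_i\widehat\gamma_i\to_P1$, we have $\alpha=O_P(1)$. In summary,

$$
\widehat x_1\to_DN(0,1),\qquad \widehat x_2\to_DN(0,1),\qquad \widehat x_1-\widehat x_2=x_1-x_2+o_P(1). \tag{A.5}
$$

Now draw the $\rho_k$ by independent fair coins. At stage $k$, let $\Pr_{-1}$ and $\Pr_0$ be the laws conditional on $\rho_k=-1$ and on $\rho_k=0$. The limits (A.5) hold for every $\rho$, and both conditioning events have probability $1/2$. By dominated convergence, (A.5) holds under both sequences of laws.

Under $\Pr_{-1}$, we have $x_1-x_2\sim N(0,4)$. Every subsequential limit in distribution $(Z_1,Z_2)$ of $(\widehat x_1,\widehat x_2)$ then satisfies $E(Z_1+Z_2)^2=2+2-4=0$. Hence $\widehat x_1+\widehat x_2\to_P0$ under $\Pr_{-1}$.

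The data are equivalent to $(x_1,x_2)$ together with the vectors $M_{v_k}Y_i$. These vectors are independent of $(x_1,x_2)$, and their law does not depend on $\rho_k$. The pair $(x_1,x_2)$ is normal with variances $2$ and covariance $1+\rho_k$. Its two possible laws are nonsingular and do not vary with $k$. Consequently, events determined by the data whose $\Pr_{-1}$-probabilities vanish also have vanishing $\Pr_0$-probabilities.

Thus $\widehat x_1+\widehat x_2\to_P0$ under $\Pr_0$ as well. Under $\Pr_0$, the last part of (A.5) now gives $2\widehat x_1=x_1-x_2+o_P(1)\to_DN(0,2)$. The first part gives $2\widehat x_1\to_DN(0,4)$, a contradiction. ■
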